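# Minimization of Quasi-submodular and Quasi L-convex Functions with $\exp(\tilde O(n^{1/3}))$ Comparisons

Claude

*Autonomous unpublished manuscript*

**Keywords:** quasi-submodular function, quasi L-convex function, comparison oracle, query complexity

**Abstract**

We prove that a real-valued semistrictly quasi-submodular function on the subsets of an $n$-element set can be minimized by a zero-error randomized algorithm with an expected number of $\exp(n^{1/3}(\log n)^{O(1)})$ comparisons of function values. The same bound, multiplied by the logarithm of the width of the domain, holds for semistrictly quasi L-convex functions that are constant along the all-one direction and whose effective domain is an explicitly given L-convex set of finite width. The bounds count oracle calls only. The computation between the calls takes exponential time, and the existence of a polynomial-time algorithm remains open.

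## 1 Introduction

Let $V$ be a set with $|V|=n$. A function $f:2^V\to\mathbf R$ is *semistrictly quasi-submodular* if it has the following property.

**(SSQSB)** For all $X,Z\subseteq V$,

(i) $f(X\cup Z)\ge f(Z)\Rightarrow f(X\cap Z)\le f(X)$, and (ii) $f(X\cap Z)\ge f(X)\Rightarrow f(X\cup Z)\le f(Z)$.

Up to sign, this is the quasi-supermodularity of Milgrom–Shannon [14], a basic hypothesis of monotone comparative statics. Every strictly increasing transform of a submodular function satisfies (SSQSB), and there are functions with (SSQSB) that are not of this form.

Murota–Shioura [16] based their theory of quasi L-convex functions on this condition. They proved a proximity theorem and derived a scaling algorithm, but left open whether a scaling phase can be carried out in polynomial time. The difficulty lies in the set function case. The polynomial algorithms for submodular functions, beginning with [11], add and subtract function values, whereas (SSQSB) constrains only their order. It is not even evident that a given set can be certified as a minimizer without examining exponentially many values.

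Mei–Zhao–Lu [13] gave procedures that shrink an interval containing the minimizers, and Fujishige–Mizutani [10] studied optimality conditions under related ordinal axioms. Polynomially many comparisons suffice for linear objectives (Cohen-Addad et al. [4]) and for finding a nontrivial minimizer of a symmetric submodular function (Fox–Woodruff [6]). None of these papers gives a subexponential worst-case bound under (SSQSB). Our main result is such a bound on the number of oracle calls. A *comparison* tells whether $f(X)$ is smaller than, equal to, or larger than $f(Z)$.

**Theorem 1.1.** *There is a randomized algorithm that always returns a minimizer of a function $f:2^V\to\mathbf R$ with* (SSQSB)*, and whose expected number of comparisons is at most $\exp(n^{1/3}(\log n)^{O(1)})$.*

Since the algorithm never errs, every such function has a certificate of optimality of this size. Theorem 6.1 extends the bound to quasi L-convex functions.

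**Remark 1.2.** Theorem 1.1 does not settle the question of [16]. The algorithm maintains an explicit family of candidates for the minimizer, so its running time is exponential. The theorem does exclude any oracle lower bound of the form $\exp(n^c)$ with $c>1/3$. □

**Remark 1.3.** The theorem fails under the weaker conditions (QSB) and (SSQSB$_{\rm w}$) of [16]. Take the function $0$ for the former and $|X|$ for the latter, and change the value at one unknown set to $-1$. The condition still holds, and $\Omega(2^n)$ evaluations are needed to find that set. □

The proof has three parts.

1. Comparisons between minimizers on smaller faces of the cube exclude every candidate that is sufficiently dense in all prefixes of one greedy order and sufficiently sparse in all prefixes of another. This criterion takes the place of the subgradient inequality.
2. Up to complementation, every family of candidates has a subfamily of relative size $\exp(-n^{1/3}(\log n)^{O(1)})$ that lies in a small face or is statistically regular. The exponent $1/3$ arises only here.
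3. For a regular family, we construct greedy orders that exclude many of its members. The obstacle is that changing one order changes the function that defines the other. We resolve this circularity by a sprinkling argument.

Section 2 fixes the notation. Sections 3, 4 and 5 treat the three parts, and Section 6 gives the minimization algorithms. Two auxiliary lemmas are proved in the Appendix.

## 2 Fundamental Properties

### 2.1 Definitions and Notation

Until Section 6 we assume that $n$ exceeds an absolute constant. All implied constants are absolute. We put
$$\ell=\lceil\log_2n\rceil,\quad N=\lfloor n/\ell^{7}\rfloor,\quad M=\lfloor N/\ell^{3}\rfloor,\quad k=\ell^{26},\quad \varepsilon=\ell^{-32}.$$
A set is identified with its characteristic vector, and $x(T)=\sum_{e\in T}x_e$. Thus $R(T)=|R\cap T|$. We write $Y+e$ for $Y\cup\{e\}$ and $[i]$ for $\{1,\dots,i\}$. The random set $\Omega(q)$ contains each element of $\Omega$ independently with probability $q$.

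Number the elements of $V$, and break ties in $f$ in favor of the set with smaller $\sum_{e\in X}2^e$. We may then assume that $f$ is injective and satisfies
$$f(X\cap Z)>f(X)\ \Rightarrow\ f(X\cup Z)<f(Z),\tag{2.1}$$
$$f(X\cup Z)>f(X)\ \Rightarrow\ f(X\cap Z)<f(Z).\tag{2.2}$$
Indeed, the premise of (2.1) is never created by breaking a tie, so (2.1) follows from (SSQSB)(i). For injective functions, (2.2) follows from (2.1) with $X$ and $Z$ interchanged. The function $X\mapsto f(V\setminus X)$ has the same properties.

### 2.2 Minimizers on Faces

For disjoint $Y,W\subseteq V$, the *face* $(Y,W)$ is $\{X\mid Y\subseteq X\subseteq V\setminus W\}$. We denote the minimizer of $f$ on it by $Z(Y,W)$ and the minimum by $m(Y,W)$. The face is *easy* if $|Y|+|W|\ge\varepsilon n$. Easy faces will be solved recursively. The next lemma is a form of the monotonicity theorem of [14].

**Lemma 2.1.** *If $Y\subseteq Y'$ and $W\supseteq W'$, then $Z(Y,W)\subseteq Z(Y',W')$.*

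*Proof.* Put $X=Z(Y,W)$ and $Z=Z(Y',W')$. The sets $X\cap Z$ and $X\cup Z$ lie in the faces $(Y,W)$ and $(Y',W')$, respectively. If $X\not\subseteq Z$, then $f(X\cap Z)>f(X)$, and (2.1) contradicts the minimality of $Z$. □

A set $R$ is *refuted* when the comparisons made so far prove that, if $R$ minimizes $f$, then $R$ is one of the face minimizers already computed. For example, solving a face refutes all its members.

### 2.3 Probabilistic Tools

Besides the standard bounds for sums of independent variables, we use the following facts.

- Freedman's inequality [8]: a martingale that starts at $0$, has increments bounded by $2$, and has total conditional variance at most $v$ leaves $[-a,a]$ with probability at most $2\exp(-a^2/(2v+2a))$.
- The contraction principle [12, Chapter 4]: for a finite set $\mathcal Z$ of vectors and independent uniform signs $\sigma_e$, we have $\mathbf E\max_{z\in\mathcal Z}\sum_e\sigma_e|z_e|\le\mathbf E\max_{z\in\mathcal Z}\sum_e\sigma_ez_e$.
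- The entropy inequality for the Kullback–Leibler divergence:
$$\mathbf E_P\,\varphi\le \mathrm{KL}(P\|Q)+\ln\mathbf E_Q\,e^{\varphi}.\tag{2.3}$$

Inequality (2.3) implies, for an event $E$ and $a>0$, that
$$P(E)\le\frac{\mathrm{KL}(P\|Q)+1}{\ln(1/Q(E))},\qquad P\Big(\frac{dP}{dQ}>e^a\Big)\le\frac{\mathrm{KL}(P\|Q)+1}{a}.\tag{2.4}$$

## 3 A Criterion for Refuting Candidates

Fix $0<p\le4/5$ and put $\rho(i)=\ell^3(1+\sqrt{pi})$.

**Lemma 3.1.** *Let $a_0\le\dots\le a_s$ and $b_0\le\dots\le b_t$, where $s,t\le n$. There are $I\subseteq[s]$ and $J\subseteq[t]$ such that $a_i\le b_{j-1}$ or $b_j\le a_{i-1}$ for all $i\in I$ and $j\in J$, and*
$$|I\cap[i]|\ge(1-p)i-\rho(i)\quad(i\le s),\qquad |J\cap[j]|\ge pj-\rho(j)\quad(j\le t).$$

*Proof.* See Appendix A.1. □

Let $A^*=\{y_1,\dots,y_s\}$ and $B^*=\{w_1,\dots,w_t\}$ be disjoint ordered sets with prefixes $Y_i$ and $W_j$. We call the two orders *greedy* if
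$$m(Y_{i-1}+y_{i'},B^*)\le m(Y_i,B^*)\quad(i\le i'),\qquad m(A^*,W_{j-1}+w_{j'})\le m(A^*,W_j)\quad(j\le j').$$

**Theorem 3.2.** *Suppose that the orders are greedy and that the minimizer $R$ of $f$ satisfies*
$$R(Y_i)\ge\min\{i,\ pi+\rho(i)\}\quad(i\le s),\tag{3.1}$$
$$R(W_j)\le\max\{0,\ pj-\rho(j)\}\quad(j\le t).\tag{3.2}$$
*Then $R=Z(\emptyset,B^*)$ or $R=Z(A^*,\emptyset)$.*

The proof moves the minimizer into a face one element at a time, as in the analysis of the double greedy algorithm [3].

*Proof.* Put $a_i=m(Y_i,B^*)$ and $b_j=m(A^*,W_j)$. Both sequences are nondecreasing and end at $m(A^*,B^*)$. Suppose that the conclusion fails, so that $f(R)<\min\{a_0,b_0\}$.

Let $Y^c$ consist of $A^*\cap R$ and the first $c$ elements of $A^*\setminus R$. Let $W^d$ consist of $B^*\setminus R$ and the first $d$ elements of $B^*\cap R$. If there are fewer such elements, we take all of them. Note that $m(Y^0,W^0)=f(R)$.

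*Claim.* If $Y_{i-1}\subseteq Y^c$ and $m(Y^c,W^d)<a_{i-1}$, then $m(Y^{c+1},W^d)<a_i$.

We may assume that $Y^{c+1}=Y^c+e$ with $e\notin Y^c$. Put $X=Z(Y^c,W^d)$ and $Z=Z(Y_{i-1}+e,B^*)$. The set $X\cap Z$ lies in the face $(Y_{i-1},B^*)$, so $f(X\cap Z)>f(X)$. By (2.1) and greediness, $f(X\cup Z)<f(Z)\le a_i$. Since $X\cup Z$ lies in the face $(Y^{c+1},W^d)$, the claim follows.

In the same way, (2.2) shows that $W_{j-1}\subseteq W^d$ and $m(Y^c,W^d)<b_{j-1}$ imply $m(Y^c,W^{d+1})<b_j$.

Take $I$ and $J$ from Lemma 3.1. By (3.1) and (3.2),
$$|I\cap[i]|\ge|Y_i\setminus R|,\qquad|J\cap[j]|\ge|W_j\cap R|.\tag{3.3}$$
Process the intervals $[a_{i-1},a_i]$ $(i\in I)$ and $[b_{j-1},b_j]$ $(j\in J)$ from left to right, increasing $c$ or $d$ by one for each. When an interval is reached, $m(Y^c,W^d)$ is below its left end, and (3.3) gives the inclusion needed in the claim. Hence the new value is below its right end. At the end, $Y^c=A^*$ and $W^d=B^*$ by (3.3), and we obtain $m(A^*,B^*)<m(A^*,B^*)$, a contradiction. □

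## 4 Regular Families of Candidates

The function $f$ plays no role in this section.

### 4.1 Definition and Existence

A nonempty family $\mathcal G\subseteq2^V$ is *regular* if there are disjoint sets $A,B$ of size $N$, numbers $p,\delta$ with $n^{1/5}/N\le\delta\le p\le4/5$, and a vector $x\in\mathbf R^{A\cup B}$ with the following properties, where $\Phi=\delta N/\ell^{25}$.

**(R1)** $\delta\le x_e-p\le8\delta$ for $e\in A$, and $\delta\le p-x_e\le8\delta$ for $e\in B$.

**(R2)** For each $T\subseteq A\cup B$, at most $e^{-k}|\mathcal G|$ members $R$ have $|R(T)-x(T)|>\Phi$.

**(R3)** $R(A)$ is the same for all $R\in\mathcal G$.

**Theorem 4.1.** *Every nonempty family of subsets of $V$ of size at most $n/2$ has a subfamily of relative size at least $\exp(-\ell^{70}n^{1/3})$ that is regular or lies in an easy face.*

We create a bias in the marginals by conditioning on a noisy observation, and then refine the family by a potential argument in the spirit of weak regularity [9]. The main point is that the refinement cannot destroy the bias.

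*Proof.* We proceed in stages. A stage starts with a set $U$ of size at least $0.9n$ and a subfamily $\mathcal F$ on which $R(U)$ has a constant value $r$. Initially $U=V$, and fixing $r$ costs a factor of at most $n$. If $r<n^{1/3}$, we fix $R\cap U$ at the cost of a factor $n^r$ and obtain a family in an easy face. Otherwise put
$$\kappa=\ell^{32}r^{-1/3},\qquad H=\kappa^2r=\ell^{96}/\kappa,\qquad\delta_0=\kappa r/(100n)\ge1/n.$$
We show that $\mathcal F$ has a subfamily of relative size $e^{-O(H)}$ such that either

(a) it is regular, or

(b) for some set $O$ of size $2\ell N$, the value $R(U\setminus O)$ is constant on it and is at most $(1-\frac1{2\ell^4})r$.

In case (b) the next stage uses $U\setminus O$. There are at most $2\ell^5$ stages, and they remove at most $4n/\ell$ elements in total. Since $H\le\ell^{64}n^{1/3}$, this proves the theorem. Assume, then, that neither (a) nor (b) is possible.

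Choose a pair $(y,R)\in\{\pm1\}^U\times\mathcal F$ uniformly subject to $y(R\cap U)\ge\kappa r$. For each $R$, the same fraction $e^{-O(H)}$ of sign vectors satisfies this condition. Given $y$, the set $R$ is uniform in a subfamily $\mathcal F_y$, which we partition recursively into *cells*.

Consider a cell $\mathcal C$ with mean vector $x\in[0,1]^U$. Let $U_j$ be obtained from $U$ by deleting the $jN$ largest and the $jN$ smallest coordinates of $x$, and let $D_j$ be the difference between the maximum and the minimum of $x$ on $U_j$. The cell is *wide* if $D_j\ge\delta_0$ and $D_{j+1}\ge D_j/2$ for some $0\le j<\ell$. Otherwise it is *narrow*, and $D_\ell\le\delta_0$. A cell with fewer than $e^{-c_0H}|\mathcal F|$ members, where $c_0$ is a large constant, is a *bad leaf*. Any other narrow cell is a *good leaf*.

A remaining wide cell is split as follows. Take $j$ as above, let $A$ and $B$ be the $N$ largest and the $N$ smallest coordinates in $U_j$, and put $\delta=D_{j+1}/4$ and $\Phi=\delta N/\ell^{25}$. Let $c(R)$ be the average of $R-x$ over $U_j$. As long as there is $T\subseteq U_j$ such that at least $e^{-k}n^{-10}|\mathcal C|$ remaining members satisfy
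$$R(T)-x(T)-c(R)|T|>\Phi,\tag{4.1}$$
we remove these members and make them a child of $\mathcal C$.

*Claim 1.* Fewer than $n^{-7}|\mathcal C|$ members remain.

Otherwise, fixing $R(U_j)$ and $R(A)$ leaves at least $n^{-9}|\mathcal C|$ members with a common value $c=c(R)$. We check that they form a regular family with the vector $x+c\mathbf 1$ and with $p$ the midpoint of its range on $U_{j+1}$. Conditions (R1) and (R3) are immediate. Condition (R2) follows from the stopping rule applied to $T$ and $U_j\setminus T$. Also $\delta N\ge\delta_0N/8\ge n^{1/5}$. Applying (R2) to $B$ and $A$ gives $p\ge\delta$ and $p+2\delta\le1+o(1)$. Finally, the average of $x+c\mathbf 1$ on $U_j$ is at most $0.57$, so $p-2\delta\le0.58$ and $p\le4/5$. Thus (a) holds, contrary to our assumption. This proves Claim 1.

The remaining members form a bad leaf. We also declare every cell at depth $\lceil\ell^{69}/\kappa\rceil$ a bad leaf. Each $\mathcal F_y$ then has at most $e^H$ leaves.

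*Claim 2.* The set $R$ lies in a bad leaf with probability at most $n^{-5}$.

Leaves that are bad because of their size have total probability at most $e^{O(H)-c_0H}\le n^{-6}$. The remainders have total probability at most $n^{-6}$ by Claim 1. It remains to bound the depth.

Let $\psi$ be the even function with $\psi(0)=\psi'(0)=0$ and $\psi''(s)=1/(|s|+\delta_0)$, and put
$$\Psi(x)=\frac1n\sum_{e,e'\in U}\psi(x_e-x_{e'}).$$
This function is convex. Since $\psi(s)\le\ell|s|$ on $[-1,1]$, we have $0\le\Psi(x)\le2\ell r$ for every mean vector. For $|s|\le D_j$,
$$\psi(s+d)-\psi(s)-\psi'(s)d\ge\frac{d^2}{4D_j+2|d|},$$
and the right side is convex and increasing in $|d|$.

If a child has mean $x+d$, then (4.1) shows that the average of $|d_e-d_{e'}|$ over $U_j\times U_j$ is at least $\Phi/|U_j|$. By Jensen's inequality, $\Psi(x+d)$ exceeds its linear approximation at $x$ by at least $\Phi^2/(6nD_j)$. The means of the successive cells containing $R$ form a martingale. Hence each split raises the expectation of $\Psi$ by at least $\delta_0n/\ell^{65}$, and from any cell the expected number of further splits is at most $\ell^{67}/\kappa$. Repeated use of Markov's inequality shows that the maximum depth is reached with probability at most $n^{-6}$. This proves Claim 2.

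Now let $x$ be the mean of the leaf containing $R$. For a good leaf, let $O=U\setminus U_\ell$, and let $\pi$ be the minimum of $x$ on $U_\ell$, rounded down to a multiple of $\delta_0$. Then
$$|x_e-\pi|\le2\delta_0\ \ (e\notin O),\qquad\pi\le\min\{0.6,\,2r/n\},\qquad x(O)\le r/\ell^4.\tag{4.2}$$
The last inequality holds because otherwise a fraction $1/(2\ell^4)$ of the leaf has $R(O)\ge r/(2\ell^4)$, which yields (b). For a bad leaf put $\pi=0$. Given $R$, the signs on $U\setminus R$ are uniform. Therefore
$$\mathbf E\sum_{e\in U}y_e(x_e-\pi)=\mathbf E\sum_{e\in U}y_e(R_e-\pi)\ge0.4\,\kappa r-\frac{2r}{\sqrt n}\ge\frac{\kappa r}3.\tag{4.3}$$

We bound the same quantity from above. For each scale $\tau=8\delta_02^i\le1$ $(i\ge0)$, draw $2m_\tau$ independent uniform members of the leaf, where $m_\tau=\lceil c_1\ell(r/n+\tau)/\tau^2\rceil$ and $c_1$ is a large constant. Let $\hat x^\tau$ and $\tilde x^\tau$ be the means of the two halves of this sample. By Bernstein's inequality and Claim 2, outside an event of probability $2n^{-5}$ the leaf is good and
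$$|\hat x^\tau_e-x_e|,\ |\tilde x^\tau_e-x_e|\le\tfrac14(\tau+|x_e-\pi|)\quad\text{for all }e,\tau.\tag{4.4}$$

Let $O_\tau$ be the set of $e$ for which $\tau$ is the largest scale with $|\hat x_e^\tau-\pi|\ge\tau$. Under (4.4), each $e\in O_\tau$ satisfies $3\tau/5\le|x_e-\pi|\le10\tau/3$, and hence lies in $O$. An element in no $O_\tau$ satisfies $|x_e-\pi|\le14\delta_0$. These latter elements contribute at most $0.15\,\kappa r$ to (4.3).

Let $v^\tau$ equal $\tilde x^\tau-\pi\mathbf 1$ on $O_\tau$ and zero elsewhere. Given $y$ and the leaf, $\tilde x^\tau$ is unbiased and independent of $O_\tau$. Thus $O_\tau$ contributes exactly $\mathbf E\langle y,v^\tau\rangle$ to (4.3). By (4.2) and (4.4),
$$m_\tau\,\mathbf E\|v^\tau\|_2^2=O(r/\ell^3).$$

The vector $v^\tau$ is determined by the data $\omega$ consisting of $\pi$ and the $O(m_\tau)$ samples of scales at least $\tau$. The mutual information between one sample and the pair ($y$, leaf) is $O(H)$, and the samples are independent given this pair. Moreover, $\pi$ takes at most $n+1$ values, and the law of $y$ has divergence $O(H)$ from the uniform law. Hence the law of $(y,\omega)$ has divergence $O(m_\tau H)$ from the product of the uniform law and the law of $\omega$. Applying (2.3) to $\varphi=t\langle y,v^\tau\rangle-t^2\|v^\tau\|_2^2/2$ and optimizing $t$ gives
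$$\mathbf E\langle y,v^\tau\rangle=O\Big(\sqrt{m_\tau H\,\mathbf E\|v^\tau\|_2^2}\Big)=O(\kappa r/\ell^{3/2}).$$
There are at most $\ell$ scales. So the left side of (4.3) is at most $(0.15+o(1))\kappa r$, a contradiction. □

From here to the end of Section 5 we fix a regular family $\mathcal G$ and its data $A,B,p,\delta,x,\Phi$. A subfamily is *large* if it has at least $e^{-k/2}|\mathcal G|$ members.

### 4.2 Random Subsets

**Lemma 4.2.** *Let $\mathcal H$ be large, $\Omega\subseteq A$, and $F=\Omega(q)$. With probability at least $0.99$, for every $T\subseteq F$, all but a fraction $\exp(-2\ell^{12})$ of the members $R\in\mathcal H$ satisfy*
$$R(T)\ge x(T)-O\big(q\Phi+\ell^6\sqrt{qpN}+\ell^{12}\big).$$

*Proof.* Put $L=2\ell^{12}$. Let $\mathcal Z$ be the set of means of $R-x$, restricted to $\Omega$, over subfamilies of $\mathcal H$ of relative size at least $e^{-L}$. By (R2), every $z\in\mathcal Z$ has $\|z\|_1\le4\Phi$. Symmetrization and contraction give
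$$\mathbf E\max_{z\in\mathcal Z}\sum_{e\in F}|z_e|\le4q\Phi+2\,\mathbf E\max_{z\in\mathcal Z}\sum_{e\in F}\sigma_ez_e.$$
By (R1)–(R3), every $R\in\mathcal G$ has $\sum_{e\in A}(R_e-x_e)^2=O(pN)$. For $0<t\le1/10$, two applications of Jensen's inequality give
$$t\,\mathbf E\max_{z\in\mathcal Z}\sum_{e\in F}\sigma_ez_e\le L+\ln\mathbf E_{R\in\mathcal H}\prod_{e\in\Omega}\big(1-q+q\cosh t(R_e-x_e)\big)\le L+O(t^2qpN).$$
Optimizing $t$ and using Markov's inequality, we find that $\max_z\sum_{e\in F}|z_e|=O(q\Phi+\sqrt{LqpN}+L)$ with probability $0.99$. If the assertion failed for some $T$, the mean over the violating members would contradict this bound. □

### 4.3 Random Scans

We next analyze a greedy procedure that discards elements at random, as in [5], but with an increasing acceptance rate.

Let $\Omega\subseteq A$ or $\Omega\subseteq B$, with $|\Omega|\ge N/2$. A *scan* examines distinct elements of $\Omega$ one at a time and accepts or rejects each. The next element is a deterministic function of the earlier decisions. Phase $j=0,1,\dots$ examines $M$ elements and has *rate* $q_j=2^{j-\ell}$. A *pool* $S=\Omega(q)$ is drawn in advance. An element examined in phase $j$ is accepted if it lies in $S$ and an independent coin with probability $q_j/q$ comes up heads. There are two kinds of scans.

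- In an *$A$-scan*, $\Omega\subseteq A$ and $q$ is a power of two. The scan consists of the phases with $q_j\le q/4$, of which there may be none. We put $\sigma=1$.
- In a *$B$-scan*, $\Omega\subseteq B$ and $q=1$. After phases $0,\dots,\ell-1$, all remaining elements are examined and accepted. We put $\sigma=-1$.

The *surplus* of a set $Y$ with respect to $R$ is $\sigma(R(Y)-p|Y|)$. Put $\Lambda=\ell^{10}$ for an $A$-scan and $\Lambda=\ell^5$ for a $B$-scan, and let
$$v_j=q_jpM,\qquad s_j=\min\{v_j,\ \Lambda\sqrt{v_j}\}.$$
A member $R$ is *lucky* for a run of the scan if the following hold.

**(L1)** Every initial segment $T$ of the examined sequence has $|R(T)-x(T)|\le\Phi$.

**(L2)** Throughout phase $j$, including its end, the accepted set $Y$ has $p|Y|\le10v_j+\ell^2$ and surplus at least $s_j/20+q_j\delta M/10-\ell^3$.

**(L3)** In a $B$-scan, no element of $R$ is accepted in a phase with $v_j\le\Lambda^2$.

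**Lemma 4.3.** *Let $\mathcal H$ be large. Draw the pool once, and run a scan $\exp(O(\Lambda^2\ell))$ times with independent coins. With probability at least $0.97$, a fraction $\exp(-O(\Lambda^2\ell))$ of $\mathcal H$ is lucky for one of the runs.*

*Proof.* Let $Q$ be the joint law of a uniform $R\in\mathcal H$, the pool, and one run. Put $\beta_j=s_j/v_j\le1$. Define a second law $P$ by multiplying the coin probability of each element of $R$ in phase $j$ by $1+\sigma\beta_j$. This change is made only as long as (L1) holds up to and including the current element.

While (L1) holds, a phase contains at most $10pM$ elements of $R$. Each contributes at most $2q_j\beta_j^2$ to the divergence, so $\mathrm{KL}(P\|Q)\le20\Lambda^2\ell$. Under $Q$ the run is independent of $R$, and (L1) fails with probability at most $ne^{-k/2}$ by (R2). By (2.4), it fails with probability $o(1)$ under $P$.

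We now work under $P$, with $R$ fixed and the process stopped when (L1) fails. Suppose that a complete phase $j$ contains $\nu$ elements of $R$, and put $d=\sigma(\nu-pM)$. Then $d\ge\delta M-2\Phi$ and $\nu\ge pM-d$. The conditional expected increments of the surplus in this phase sum to
$$q_j\big(d+(1-p)\beta_j\nu\big)\ge0.7\,q_j\delta M+s_j/5.$$
An incomplete phase contributes at least $-2q_j\Phi$. Since $s_{j-1}\ge s_j/2$, the sum of all expected increments is at least $s_j/10+q_j\delta M/10-1$ throughout phase $j$.

The total conditional variance up to the end of phase $j$ is $O(v_j)$. By Freedman's inequality, with probability $1-o(1)$ the deviation is $O(\sqrt{v_j\ell}+\ell)$ throughout every phase $j$. This gives the surplus bound in (L2). The bound on $p|Y|$ follows likewise, since the acceptance probabilities up to the end of phase $j$ sum to at most $4q_jM$. Condition (L3) holds because $\beta_j=1$ in the phases concerned.

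By (2.4), the event that $R$ is lucky and $dP/dQ\le\exp(O(\Lambda^2\ell))$ has $P$-probability at least $0.99$. The pool has the same law under $P$ and $Q$. Hence, for a set of pools of probability $0.98$, the conditional $Q$-probability that $R$ is lucky is at least $\exp(-O(\Lambda^2\ell))$. Repetition proves the lemma. □

**Lemma 4.4.** *If $R$ is lucky for a $B$-scan, then the sequence of accepted elements satisfies* (3.2).

*Proof.* In phases with $v_j\le\Lambda^2$ we use (L3). In the other phases, (L2) gives a surplus of at least $\ell^5\sqrt{v_j}/20-\ell^3\ge\ell^3(1+\sqrt{10v_j+\ell^2})$. After the last phase the surplus drops by at most $2\Phi\le\delta M/20$, by (L1). It therefore stays above $\ell^5\sqrt{pM/2}/20-\ell^3\ge\rho(N)$. □

## 5 Refutation of Regular Families

A procedure *succeeds* if it refutes at least $e^{-k}|\mathcal G|$ members of $\mathcal G$. When a procedure succeeds, every procedure that called it stops and succeeds as well. The *cost* of a procedure is the maximum number of easy faces it solves and of further comparisons it makes.

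**Theorem 5.1.** *For every regular family there is a randomized procedure of cost $\exp(\ell^{O(1)})$ that succeeds with probability at least $1/2$.*

We would like to obtain $A^*$ and $B^*$ from two scans and apply Theorem 3.2. But the $A$-scan must be guided by $m(\cdot,B^*)$, and the $B$-scan by $m(A^*,\cdot)$. We therefore guide the $A$-scan by an upper estimate and correct the estimate whenever it proves wrong. If the corrections accumulate, they show that a smaller random subset of $A$ already forces many elements into the face minimizers. This allows an induction on the size of that subset.

### 5.1 Forced Sets and Extractors

A set $D\subseteq B$ is *forced* by $Y\subseteq A$ if $D\subseteq Z(Y,B\setminus D)$. By Lemma 2.1, it is then forced by every superset of $Y$ in $A$, a union of sets forced by $Y$ is forced by $Y$, and
$$Z(Y,W)=Z(Y\cup D,W)\qquad(W\subseteq B\setminus D).\tag{5.1}$$

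Put $t_0=\ell^{21}$ and $h_0=\ell+7$. For $0\le h\le h_0$, a pair $A'\subseteq A$, $\mathcal H\subseteq\mathcal G$ is *$h$-admissible* if
$$|A\setminus A'|\le2\ell M(h_0-h),\qquad|\mathcal H|\ge\exp(-(h_0-h)\ell^{23})\,|\mathcal G|.$$
An *$h$-extractor* for this pair consists of two objects.

- A set $G\subseteq A'$ with $|G|\le t_0$ that is contained in at least $n^{-t_0}|\mathcal H|$ members of $\mathcal H$.
- A randomized procedure that, given $F\subseteq A'$, fails, succeeds, or returns a set $D$ forced by $G\cup F$ with $|F|+|D|\ge\varepsilon n$ and $|D|\le2\ell Mh$.

The extractor is *reliable* if it fails with probability at most $0.01$ on the input $F=A'(2^{-h})$.

**Lemma 5.2.** *Given an $h$-admissible pair, there is a randomized construction that, with probability at least $0.99$, succeeds or returns a reliable $h$-extractor. The construction and each call of the extractor have cost $\exp((h+1)\ell^{O(1)})$.*

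*Proof of Theorem 5.1.* Apply Lemma 5.2 to $(A,\mathcal G)$ with $h=h_0$. The set $A(2^{-h_0})$ is empty with probability at least $0.99$, so a reliable extractor fails on $F=\emptyset$ with probability at most $0.02$. If it returns $D$, then $Z(G,\emptyset)=Z(G\cup D,\emptyset)$ is found by solving an easy face. This refutes all members of $\mathcal G$ containing $G$, and $n^{-t_0}\ge e^{-k}$. □

We prove Lemma 5.2 by induction on $h$. For $h=0$ we have $F=A'$, and $G=D=\emptyset$ will do. In Sections 5.2 and 5.3 we assume the lemma for $h$ and fix an $(h+1)$-admissible pair $(A',\mathcal H)$. Let $q$ be the power of two with
$$\ell^3\le2^{-h}/q<2\ell^3.$$
Note that $q\ge n^{-2}$.

### 5.2 The Test

A *table* is a set of pairs $(L,z)$ with $L\subseteq A'$, $|L|\le t_0+\ell$ and $z\in B$. Given a table, let $P(Y)$ be the set of all $z$ for which it contains a pair $(L,z)$ with $L\subseteq Y$. Define
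$$u(Y)=\begin{cases}m(Y,B\setminus P(Y))&(|P(Y)|<\varepsilon n),\\+\infty&(\text{otherwise}).\end{cases}$$
Finite values of $u$ are obtained from easy faces. We examine the elements of $A'$ by the following rule: if $Y$ is the set accepted so far, the next element is an unexamined $e$ maximizing $u(Y+e)$, with ties broken by a fixed order.

The first $t_0$ accepted elements are chosen deterministically. Starting from $\mathcal H$, we accept an element if it belongs to at least a fraction $1/n$ of the current family, and we then keep only the members containing it. The current family remains large. There cannot be a set $T$ of $\lceil M/t_0\rceil$ consecutive rejections, since the mean of $R(T)$ would be below $1$ although $x(T)-\Phi\ge n^{1/6}$, contrary to (R2). So at most $2M$ elements are examined. Let $G$ be the ordered set of the $t_0$ accepted elements, $\mathcal H_0$ the remaining family, and $\Omega$ the set of unexamined elements.

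The following algorithm takes a pool $S\subseteq A'$ as input. It fails if a required outcome is not obtained or a subroutine fails.

**Algorithm TEST**

**Step 1:** Continue from $G$ with $A$-scans of $\Omega$, using the pool $S\cap\Omega$ and the rule above. Select a run as in Lemma 4.3 for $\mathcal H_0$. Let $\mathcal H_1$ be its lucky family, $Y$ the ordered accepted set including $G$, and $A''$ the unexamined set.

**Step 2:** Construct an $h$-extractor for $(A'',\mathcal H_1)$. Let $G'$ be its set, and put $\mathcal H_2=\{R\in\mathcal H_1\mid G'\subseteq R\}$. Then draw $F=A''(2^{-h})$ and obtain $D$ from the extractor. Put $A^*=Y\cup G'\cup F$.

**Step 3:** Let $Y^-$ be $Y$ without its last element, and put $P^*=P(Y)\cup\bigcup_{e\in G'\cup F}P(Y^-+e)$. Fail if $|P(Y)|\ge\varepsilon n$ or $|P^*|>3M$.

**Step 4:** Run $B$-scans of $B\setminus(D\cup P^*)$, always examining next an element that maximizes $m(A^*,W+e)$, where $W$ is the accepted set. Select a run as in Lemma 4.3 for $\mathcal H_2$. Let $B^*$ be its ordered accepted set.

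**Step 5:** If some nonempty prefix $Y'$ of $Y$ has $m(Y',B^*)<u(Y')$, output the pair $(Y',D')$, where $D'=Z(Y',B^*)\cap B$.

**Step 6:** Otherwise, extend the order of $Y$ to $A^*$ by repeatedly appending an element that maximizes $m(\cdot,B^*)$. Compute $Z(\emptyset,B^*)$ and $Z(A^*,\emptyset)$. Succeed if at least $e^{-k}|\mathcal G|$ members of $\mathcal G$ satisfy (3.1) and (3.2), and fail otherwise. □

The pair $(A'',\mathcal H_1)$ is $h$-admissible, and $\mathcal H_2$ is large. Every face $(A^*,W)$ used here reduces to an easy face by (5.1). The faces $(\cdot,B^*)$ are easy because
$$|B\setminus B^*|\le2\ell Mh+(\ell+3)M.\tag{5.2}$$

**Lemma 5.3.** (i) *If* TEST *outputs $(Y',D')$, then $Y'\subseteq G\cup S$, the set $D'$ is forced by $Y'$, $D'\not\subseteq P(Y')$, and $|D'|$ is at most the right side of* (5.2).

(ii) *The orders in Step 6 are greedy. Hence the members counted there are refuted.*

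(iii) *Suppose that*
$$\Pr\big[\,|P(G\cup A'(2q))|\ge\varepsilon n\,\big]<0.01.\tag{5.3}$$
*Then* TEST *fails on $S=A'(q)$ with probability at most $1/2$.*

*Proof.* (i) The face $(Y',B\setminus D')$ lies in the face $(Y',B^*)$ and contains its minimizer. So $D'$ is forced. If $D'\subseteq P(Y')$, this minimizer would show that $u(Y')\le m(Y',B^*)$. The other assertions are clear.

(ii) The order of $B^*$ and the part of the order after $Y$ are greedy by construction. Let $Y_i$ be a nonempty prefix of $Y$ and $e\in A^*\setminus Y_{i-1}$. The element $e$ was available when the last element of $Y_i$ was selected, and $P(Y_{i-1}+e)\subseteq P^*$ is disjoint from $B^*$. Since Step 5 gave no output,
$$m(Y_{i-1}+e,B^*)\le u(Y_{i-1}+e)\le u(Y_i)\le m(Y_i,B^*).$$

(iii) Steps 1 and 4 each fail with probability at most $0.03$, and Step 2 with probability at most $0.02$.

Consider Step 3. By (5.3), $|P(Y)|\ge\varepsilon n$ has probability below $0.01$. Otherwise $u(Y)$ is finite, and the selection rule gives $|P(Y^-+e)|<\varepsilon n$ for every $e\in A''$. Then $P(Y)$ and the elements of $G'$ contribute at most $2M$ elements to $P^*$.

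Suppose that the sets $P(Y^-+e)$ $(e\in F)$ cover more than $M$ elements. Assign each covered element to one $e$ that covers it, and keep each $e\in F$ independently with probability $2^hq$. Since $2^hqM\ge8\varepsilon n$, Chebyshev's inequality shows that the kept elements cover at least $\varepsilon n$ elements with probability at least $1/2$. The kept elements can be coupled inside a copy of $A'(q)$ independent of $S$. By (5.3), the supposition has probability at most $0.02$. So Step 3 fails with probability at most $0.03$.

The family $\mathcal H_2$ and the set $A''$ are determined before $F$ is drawn. With probability at least $0.98$, therefore, $|F|\le100\cdot2^{-h}N$ and the conclusion of Lemma 4.2 holds for $\mathcal H_2$ and $F$. We show that Step 6 does not fail in this case.

A fraction at least $\exp(-\ell^{12})$ of $\mathcal H_2$ is lucky in Step 4. These members satisfy (3.2) by Lemma 4.4. At least half of them also satisfy the inequality of Lemma 4.2 for every set $T=F\cap Y_i$, where $Y_i$ is a prefix of $A^*$. This leaves more than $e^{-k}|\mathcal G|$ members. It remains to verify (3.1) for such a member $R$.

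Prefixes of $G$ lie in $R$, and $G$ has surplus at least $t_0/5$. Put $\Lambda=\ell^{10}$, and note that $s_j\ge\Lambda\sqrt{v_j}-\Lambda^2$. By (L2), a prefix ending in phase $j$ has surplus at least
$$t_0/10+\Lambda\sqrt{v_j}/20\ \ge\ \ell^3\Big(1+\sqrt{t_0+10v_j+\ell^2}\Big),$$
as required.

Finally, consider a prefix containing $Y$. Put $v=qpM/4$, so that $2^{-h}pN=O(\ell^6v)$. The set $Y\setminus G$ has surplus at least $\Lambda\sqrt v/20-\Lambda^2+q\delta M/40-\ell^3$. This follows from (L2), and it is trivial if the scan has no phase, since then $v\le1$. Elements of $G'$ lie in $R$ and do not lower the surplus. Elements of $F$ lower it by $O(\ell^3q\Phi+\ell^9\sqrt v+\ell^{12})$ in total, by Lemma 4.2 and (R1). Hence the surplus is at least $t_0/10+\Lambda\sqrt v/40$. This exceeds $\rho(|A^*|)$, because $p|A^*|\le3t_0+O(\ell^6v)$. □

### 5.3 Construction of an Extractor

We need an algorithmic form of the spread lemma of Alweiss–Lovett–Wu–Zhang [1] and Frankston–Kahn–Narayanan–Park [7]. Its proof uses posterior resampling, as in [15].

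**Lemma 5.4.** *Let $|\Gamma|\le n$ and $n^{-2}\le q\le\ell^{-3}$. Consider a randomized procedure with input $S=\Gamma(q)$, and an observable event $E$ with $\Pr[E]\ge n^{-3}$ and*
$$\Pr[T\subseteq S\mid E]\le(16q)^{|T|}\qquad(T\subseteq\Gamma).$$
*Given $F=\Gamma(\ell^3q/4)$, one can find, with probability at least $1-n^{-2}$, a run with $S\subseteq F$ in which $E$ occurs. This takes $n^{O(\ell)}$ runs of the procedure.*

*Proof.* See Appendix A.2. □

For a fixed table and $S=A'(q)$, let $E(U,L,z)$ be the event that $U\subseteq S$ and that TEST outputs a pair $(Y',D')$ with
$$Y'\cap(G\cup U)=L,\qquad z\in D'\setminus P(Y').$$
The *weight* of the triple $(U,L,z)$ is $\Pr[E(U,L,z)]/(4q)^{|U|}$.

**Algorithm BUILD**

**Step 0:** Let the table be empty.

**Step 1:** Compute $G$ as in Section 5.2. If (5.3) is false, stop and return $G$ and the table.

**Step 2:** Run TEST on $n^{O(\ell)}$ independent pools $A'(q)$. Among the observed triples with $|U|\le\ell$, choose one of largest empirical weight. Fail if there is none.

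**Step 3:** Add $(L,z)$ to the table, and record with it the set $U$ and the previous table. Go to Step 1. □

*Proof of Lemma 5.2.* Deciding (5.3) needs no comparison. The pair added in Step 3 is new, since $L\subseteq Y'$ and $z\notin P(Y')$ in some run. So there are at most $\exp(\ell^{O(1)})$ iterations.

Consider one execution of Step 2. If TEST succeeds with probability at least $1/4$, then BUILD succeeds, except with probability $2^{-n}$. Otherwise TEST outputs a pair with probability at least $1/4$, by Lemma 5.3(iii). As $Y'\cap G$ is a prefix of $G$, some triple with $U=\emptyset$ then has weight at least $n^{-2}$. Every triple has weight at most $4^{-|U|}$, so the maximum weight is attained with $|U|\le\ell$. Except with probability $2^{-n}$, all weights with $|U|\le\ell$ are estimated to within $n^{-2}/4$. We assume that none of these exceptional events occurs in any iteration, which has probability more than $0.99$.

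The chosen triple then has at least half the maximum weight. Write $E=E(U,L,z)$. We have $\Pr[E\mid U\subseteq S]\ge n^{-3}$. For nonempty $T\subseteq A'\setminus U$, the event $E\cap\{T\subseteq S\}$ is covered by the $2^{|T|}$ events $E(U\cup T,L\cup T',z)$ with $T'\subseteq T$. Hence
$$\Pr[T\subseteq S\mid E]\le2(8q)^{|T|}\le(16q)^{|T|}.$$
So Lemma 5.4 applies with $\Gamma=A'\setminus U$ to TEST with the recorded table and with $U$ added to the pool. In a run where $E$ occurs, $Y'\subseteq L\cup(S\setminus U)$. We conclude:

$(*)$ For each pair $(L,z)$ in the table and $F_1=A'(\ell^3q/4)$, with probability at least $1-n^{-2}$ we succeed or find a set $D'\ni z$ that is forced by $L\cup F_1$.

The extractor consists of the final set $G$ and the following procedure. Its input $F=A'(2^{-h-1})$ has rate at least $\ell^3q/2$. By sampling from the conditional law given $F$, we obtain independent subsets $F_0,F_1\subseteq F$, where $F_0$ is a union of $1000$ independent copies of $A'(2q)$ and $F_1=A'(\ell^3q/4)$.

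Since (5.3) is false, $|P(G\cup F_0)|\ge\varepsilon n$ with probability at least $1-e^{-10}$. For each $z\in P(G\cup F_0)$, apply $(*)$ to one pair $(L,z)$ with $L\subseteq G\cup F_0$. Take the union of the resulting sets, one at a time, until it has at least $\varepsilon n$ elements. This union is forced by $G\cup F$, and its size is at most $2\ell M(h+1)$ by Lemma 5.3(i). The procedure fails with probability at most $e^{-10}+1/n<0.01$.

Both BUILD and the extractor make $\exp(\ell^{O(1)})$ calls of TEST. Each such call has cost $\exp(\ell^{O(1)})$, apart from one construction and one call of an $h$-extractor. The bound on the cost follows. □

## 6 Minimization Algorithms

### 6.1 Quasi-submodular Set Functions

For bounded $n$ we use exhaustive search. For larger $n$ we use the following algorithm, in which easy faces are solved by recursive calls.

**Algorithm MINIMIZE**

**Step 0:** Put $\mathcal R:=2^V$.

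**Step 1:** If $\mathcal R=\emptyset$, return the best face minimizer computed so far.

**Step 2:** If necessary, complement all sets for this iteration, so that at least half of the members of $\mathcal R$ have size at most $n/2$. Choose a subfamily $\mathcal G$ of these members as in Theorem 4.1.

**Step 3:** If $\mathcal G$ lies in an easy face, solve that face. Otherwise run the procedure of Theorem 5.1.

**Step 4:** Delete the refuted sets from $\mathcal R$. Go to Step 1. □

*Proof of Theorem 1.1.* By induction on $n$, all face minimizers are computed correctly, so every refutation is valid whatever the random choices are. Hence the minimizer of $f$ always belongs to $\mathcal R$ or has already been computed, and the output is correct.

With probability at least $1/2$, an iteration deletes a fraction $\exp(-O(\ell^{70}n^{1/3}))$ of $\mathcal R$. The expected number of iterations is therefore $\exp(O(\ell^{70}n^{1/3}))$, and each has cost $\exp(\ell^{O(1)})$. Let $C(n)$ be the worst expected number of comparisons on at most $n$ elements. Then
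$$C(n)\le\exp(O(\ell^{70}n^{1/3}))\cdot\big(1+C(\lfloor(1-\varepsilon)n\rfloor)\big).$$
The number of elements is halved within $\ell^{32}$ levels of the recursion. Summing a geometric series gives $\ln C(n)=O(\ell^{102}n^{1/3})$. □

We have not tried to reduce the power of the logarithm.

### 6.2 Quasi L-convex Functions

Let $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ satisfy $g(p+\mathbf 1)=g(p)$, and let it satisfy (SSQSB) on $\operatorname{dom}g$ with $\wedge,\vee$ in place of $\cap,\cup$. Such a function is semistrictly quasi L-convex in the sense of [16]. Fix $v_0\in V$. The *width* of $\operatorname{dom}g$ is the $\ell_\infty$-diameter of $\{p\in\operatorname{dom}g\mid p(v_0)=0\}$.

We use the proximity theorem [16, Theorem 6.6]: if $p\in\operatorname{dom}g$ and $g(p)\le g(p+\alpha\chi_X)$ for all $X\subseteq V$, where $\alpha$ is a positive integer, then $g$ has a minimizer in $[p,\ p+(n-1)(\alpha-1)\mathbf 1]$.

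**Theorem 6.1.** *Let $g$ be as above, and suppose that $\operatorname{dom}g$ is an explicitly given nonempty L-convex set of finite width $K$. A zero-error randomized algorithm finds a minimizer of $g$ with an expected number of comparisons at most*
$$\exp(n^{1/3}(\log n)^{O(1)})\cdot\lceil\log_2(K+1)\rceil.$$

*Proof.* We first show that a *steepest step*, the minimization of $g(p+\chi_X)$ over $X$, is an instance of Theorem 1.1. The sets $X$ with $p+\chi_X\in\operatorname{dom}g$ form a sublattice containing $\emptyset$ and $V$. Let $\bar X$ be its smallest member containing $X$, and order all subsets lexicographically by $(|\bar X|-|X|,\ g(p+\chi_{\bar X}))$. The first entry is submodular. If its submodular inequality is tight for $X$ and $Z$, then $\overline{X\cap Z}=\bar X\cap\bar Z$ and $\overline{X\cup Z}=\bar X\cup\bar Z$. So this order satisfies (SSQSB), and its minimizers give the steepest steps.

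Next we recall the geodesic property of steepest descent (cf. [17]). Suppose that a minimizer $p^*$ lies in $[p,p+d\mathbf 1]$ with $d\ge1$, and let $p'$ result from a steepest step. Since $g(p^*\wedge p')\ge g(p')$, the point $a=p^*\vee p'$ is a minimizer. Put $b=p'+(d-1)\mathbf 1$. The point $(a\vee b)-(d-1)\mathbf 1$ lies in $[p,p+\mathbf 1]$, so $g(a\vee b)\ge g(b)$. Hence $a\wedge b$ is a minimizer in $[p',p'+(d-1)\mathbf 1]$. Thus $d$ steepest steps reach a minimizer.

Start with any $p\in\operatorname{dom}g$ and $\alpha=2^{\lceil\log_2(K+1)\rceil}$. Then $p$ minimizes $g$ on $p+\alpha\mathbf Z^V$. By the proximity theorem with step size $2$, the function $z\mapsto g(p+(\alpha/2)z)$ has a minimizer in $[\mathbf 0,(n-1)\mathbf 1]$. We find one by $n-1$ steepest steps, update $p$, halve $\alpha$, and repeat until $\alpha=1$. □

## A Proofs

### A.1 Proof of Lemma 3.1

We use the following rounding fact, proved by the method of Bárány–Grinberg [2]. For vectors $v_1,v_2,\dots\in[0,1]^3$ there are $\chi_i\in\{0,1\}$ with
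$$\Big\|\sum_{i\le j}(\chi_i-p)v_i\Big\|_\infty\le3\quad\text{for all }j.\tag{A.1}$$
To see this, introduce the vectors one at a time with coefficient $p$. Whenever four coefficients are fractional, change them along a linear dependence until one becomes $0$ or $1$. At any time the weighted sum is exact, and at most three of its coefficients will change later.

After a small perturbation, we may assume that all endpoints are distinct. List the intervals $[a_{i-1},a_i]$ and $[b_{j-1},b_j]$ by their left ends. This gives a word in the letters $a$ and $b$. Give the $i$-th occurrence of either letter the weight $1/(1+\sqrt{pi})$.

Cut the word before every letter that has so far occurred at most as often as the other letter. In each resulting piece, all letters after the first are equal. A piece of weight more than $2$ is a *long block*. It is an *$a$-block* if its repeated letter is $a$, and a *$b$-block* otherwise. Merge each maximal run of the other pieces into *short blocks* of weight at most $4$, all but the last of weight more than $2$. Of any two consecutive blocks, one has weight more than $2$. Hence a prefix with at most $i$ letters of each kind contains at most $4\sqrt{i/p}+1$ complete blocks.

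Classify the blocks by their type and by the dyadic ranges of their numbers of $a$'s and $b$'s. There are $O(\ell^2)$ classes. In each class of $b$-blocks, color the first $40$ blocks black. In each class of $a$-blocks, color the first $\lceil8/p\rceil$ blocks white. Color the other blocks of each class by (A.1), with $\chi=1$ meaning black. The vector of a block consists of $1$ and its two letter counts, each divided by the upper end of its range (a zero count stays zero).

We claim that at most $pi+O(\ell^2(1+\sqrt{pi}))$ of the first $i$ letters $a$ are black.

- A short block containing one of these letters has $O(1+\sqrt{pi})$ letters $a$. This bounds the error in its class.
- A class of $b$-blocks causes an error of $O(1)$.
- A class of $a$-blocks causes no excess. If its range has upper end $2^u$, the initial white blocks create a deficit of at least $4\cdot2^u$, which covers (A.1) and one incomplete block.

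Likewise, at least $pj-O(\ell^2(1+\sqrt{pj}))$ of the first $j$ letters $b$ are black. Here the $40$ initial blocks of a class of $b$-blocks cover its error, since $p\le4/5$, and a class of $a$-blocks loses at most $p\lceil8/p\rceil+4=O(1)$.

Let $I$ index the white letters $a$ and $J$ the black letters $b$. At each boundary between blocks of different colors, make one deletion: if the next letter is $a$, delete the most recent $b$ from $J$, and otherwise delete the most recent $a$ from $I$.

No retained intervals of different kinds overlap. Indeed, if two such intervals overlap, then the earlier one is the most recent of its kind when the later one starts. Their colors differ, so the earlier one was deleted at a boundary between them.

A deletion among the first $i$ letters $a$ occurs at a cut before a letter $b$. The prefix before this cut has at most $i$ letters of each kind, by the cutting rule. By (A.1), it contains $O(\sqrt{pi}+\ell^2)$ black blocks, and hence $O(\sqrt{pi}+\ell^2)$ changes of color. The same holds for deletions of letters $b$. All errors together are at most $\rho$ for large $n$. □

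### A.2 Proof of Lemma 5.4

It suffices to reach probability $1/2$ using random sets of total rate $O(\ell q)$, since $2\ell$ independent collections of such sets can be sampled inside $F$. Take independent sets $F_1,\dots,F_\ell$, each distributed as $\Gamma(4q)$, and $F'=\Gamma(q')$ with $q'=10^5\ell q$.

Let $\nu$ be the law of $S$ given $E$. Draw $S_0$ from $\nu$ by rejection sampling. For $i=1,\dots,\ell$, put $U_i=S_{i-1}\cup F_i$. Keep each element of $U_i$ independently with probability
$$\frac q{1-(1-q)(1-4q)}\le\frac14,$$
run the procedure on the resulting set, and repeat until $E$ occurs. Let $S_i$ be the last input. This samples $S$ conditionally on $E$ and on $S\cup\Gamma(4q)=U_i$. Hence every $S_i$ has law $\nu$.

By Bayes' rule, the acceptance probability in round $i$ is below $n^{-4}$ with probability at most $n^{-4}/\Pr[E]\le1/n$. Put $O_i=S_0\cap\dots\cap S_i$. If the acceptance probability is at least $n^{-4}$ and $|O_{i-1}|\ge40\ell$, then $|O_i|>|O_{i-1}|/2$ with probability at most $n^4\exp(-|O_{i-1}|/8)\le1/n$, by Hoeffding's inequality. Thus, with probability $1-o(1)$, each rejection sampling takes at most $n^5$ runs and $|O_\ell|\le40\ell$. Call the chain *good* in this case. Note that
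$$S_\ell\subseteq O_\ell\cup F_1\cup\dots\cup F_\ell.$$

With probability $1-o(1)$, the sets $F_1,\dots,F_\ell$ are such that the chain is good with conditional probability at least $1/2$. Fix such sets, and let $\lambda(O)$ be the conditional probability that the chain is good and $O_\ell=O$. Since $O_\ell\subseteq S_0$ and $S_0$ is independent of the $F_i$, we have $\sum_{O\supseteq T}\lambda(O)\le(16q)^{|T|}$. The random variable $X=\sum_{O\subseteq F'}\lambda(O)\,q'^{-|O|}$ has mean at least $1/2$, and
$$\operatorname{Var}X\le\sum_O\lambda(O)\sum_{\emptyset\ne T\subseteq O}(16q/q')^{|T|}\le(1+16q/q')^{40\ell}-1\le0.01.$$
So $X\ge1/4$ with probability at least $0.8$. In that case a fresh chain is good and has $O_\ell\subseteq F'$ with probability at least $q'^{\,40\ell}/4=n^{-O(\ell)}$. We run $n^{O(\ell)}$ independent chains, abandoning a chain when a rejection sampling exceeds $n^5$ runs. With overall probability at least $1/2$, one of them ends with the required run. □
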